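# The Relative Entropy Cost of Shifting a Posterior Mean in Large Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far a prior must move, in relative entropy, to shift a posterior mean by a given amount. Ho (2020) finds that this cost is of order $T^{-d/2}$, with an unspecified constant, in the Gaussian location model with fixed dimension $d$ and sample size $T\to\infty$. We treat models with many parameters, using no normal approximation and no relation between $d$ and $T$. If the likelihood has a localized, well-conditioned peak, the prior density is not too irregular there, and the target is near the peak, the cost is asymptotic to $\eta\,(d/2)\log d$. Here $\eta$ is the odds of the smallest contamination of the prior that reaches the target. For the Gaussian location model we also identify Ho's constant and evaluate it as $d\to\infty$, uniformly over all sizes of the shift. Its form changes when the shift passes $\sqrt d$ posterior standard deviations.

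# 1 Introduction

When a small change in the prior overturns a posterior estimate, we need a standard for calling the change small. In the relative entropy prior sensitivity analysis of Ho (2020, 2023), the change is measured by $\mathcal R$, the least relative entropy of a prior that moves the posterior mean to a chosen target. The standard comes from Lemma 1 of Ho (2020). In the Gaussian location model with $d$ fixed, $T^{d/2}\mathcal R$ converges for a shift of $c$ posterior standard deviations. The limit contains an undetermined function of $d$ and $c$, and its dependence on $d$ is calibrated numerically by a factor $1.6^d$. The lemma therefore leaves open how the cost behaves in large models.

This paper answers that question. Theorem 1 shows that

$$\mathcal R=\eta\,\frac d2\log d\,\big(1+o(1)\big)\qquad(d\to\infty),$$

where $\eta$ is an explicit multiple of the marginal likelihood. The theorem requires a localized likelihood peak, a target near that peak, and loose bounds on the prior density and the objective function. It covers non-Gaussian likelihoods, nonlinear objectives and quantiles, and its assumptions do not involve the sample size. It also shows that the worst-case posterior is close to a mixture of the original posterior and a spike. For arbitrary models with a bounded likelihood-weighted objective, we give a general upper bound and a necessary and sufficient condition for it to be asymptotically exact.

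We then return to the Gaussian location model. We identify the constant in Ho's lemma, and Theorem 2 evaluates it as $d\to\infty$, uniformly in $c>0$. Theorem 3 shows that the lemma, written in terms of the marginal likelihood, holds for fixed $c$ however fast $d$ grows with $T$. This needs well-conditioned covariance matrices, a sample mean of norm $O(\sqrt d)$, and a centering condition. For a fixed shift, the correct dimension factor is of order $d\log d$ rather than $1.6^d$.

**Related literature.** The problem, the exponential form of its solution and the fixed-dimension Gaussian rate are due to Ho (2020), whose numbering we use. The solution combines the linearization of posterior expectations (Lavine (1991)) with information projection (Csiszár (1975)). Contamination classes go back at least to Berger and Berliner (1986), and the role of point masses as extreme contaminations is classical (e.g., Sivaganesan (1988)).

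The rate $T^{d/2}$ appears for local sensitivity diagnostics in Gustafson and Wasserman (1995). Gustafson (1996) and Sivaganesan (1996) study how such asymptotics depend on the class of perturbations. Odnoblyudova et al. (2026) show that global sensitivity in Fisher divergence is proportional to the ratio of maximized to marginal likelihood, and is approached by priors that pile up at the likelihood peak. In contrast, we obtain the sharp cost in relative entropy for a posterior mean as the dimension grows.

**Outline.** Section 2 sets up the problem. Section 3 treats large models and Section 4 the Gaussian benchmark. Section 5 concludes. Proofs are in the Appendix.

# 2 The cost of a shift

## 2.1 Setting and notation

Fix the data. Let $\pi$ be the prior and $L$ a bounded likelihood, and write

$$\ell=L/\sup L,\qquad V=\mathbb E_\pi[\ell]>0,\qquad p=\ell\pi/V .$$

Thus $p$ is the posterior, and $V$ is the ratio of marginal to maximized likelihood, or Occam factor (MacKay (1992)).

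Let $\gamma$ be an objective function with $\mathbb E_p|\gamma|<\infty$, and let $\tilde\gamma>\mathbb E_p\gamma$ be the target. The cost $\mathcal R$ is the minimum of $\mathrm{KL}(\tilde\pi\|\pi)$ over priors $\tilde\pi$ under which $\gamma$ has posterior mean $\tilde\gamma$. Downward shifts are handled by changing the sign of $\gamma$. To raise the $\alpha$-quantile of a function $\psi$ to $\tilde\psi$, take $\gamma=\mathbf 1\{\psi>\tilde\psi\}$ and $\tilde\gamma=1-\alpha$.

Define

$$g=\gamma-\tilde\gamma,\qquad \delta=\tilde\gamma-\mathbb E_p\gamma,\qquad B=\operatorname{ess\,sup}_\pi\,\ell g .$$

We assume throughout that $0<B<\infty$, and set

$$Y=\frac{\ell g}{B}\le 1,\qquad \eta=-\mathbb E_\pi Y=\frac{V\delta}{B}.\tag{2.1}$$

A prior that reaches the target gives $Y$ mean zero. Hence $\eta/(1+\eta)$ is the infimum of the weights $w$ for which some contaminated prior $(1-w)\pi+wq$, with $q\ll\pi$, reaches it.

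## 2.2 Solution

Let

$$F(\lambda)=\mathbb E_\pi\big[1-e^{\lambda Y}\big],\qquad \Lambda=\inf_{0<t<1}\frac1t\log\left(1+\frac{\eta}{t\,\pi(Y\ge t)}\right).\tag{2.2}$$

The first part of the next lemma restates Lemmas 2 and 4 of Ho (2020).

**Lemma 1.** *The function $F$ has a unique maximizer $\lambda^*>0$ on $[0,\infty)$. The worst-case prior is proportional to $e^{\lambda^*Y}\pi$, and*

$$1-e^{-\mathcal R}=F(\lambda^*),\qquad \mathbb E_\pi\big[Y(e^{\lambda^*Y}-1)\big]=\eta.\tag{2.3}$$

*Moreover, $\lambda^*\le\Lambda$ and $F(\lambda^*)\le\eta\Lambda$.*

# 3 Large models

From now on, $k=d/2$ and $\tau=(d/2)\log d$.

## 3.1 Intuition

One way to reach the target is to add prior mass $\eta$ where $Y$ is close to one. Measured in standard errors, this region is roughly a unit ball, whose volume in dimension $d$ is roughly $e^{-\tau}$. Its prior probability is then roughly $\eta e^{-\tau}$, so the addition costs about $\eta\tau$. Errors of size $e^{O(d)}$ in these estimates do not affect the answer, which is why no normal approximation is needed. Theorem 1 shows that no other distortion is cheaper to first order.

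## 3.2 Main result

**Assumption 1.** There are a number $K\ge\log d$, coordinates $u\in\mathbb R^d$ for the parameter, and a ball $U$ of radius $K$ such that:

(a) $|Y|\le e^{-4K}$ outside $U$, $Y\ge-e^K$ on $U$, and $Y\ge1-1/\log d$ on some ball $U'\subset U$ of radius $1/K$;

(b) on $U$, the prior has a Lebesgue density between $K^{-d}V$ and $K^dV$;

(c) $e^{-K}\le\delta/B\le e^K$ and $\mathbb E_p|g|\le e^K\delta$.

Part (a) localizes the peak. Part (b) allows the Laplace approximation to be wrong by a factor $K^d$. Part (c) excludes extremely small or large shifts.

**Theorem 1.** *There are absolute constants $A,\varepsilon_0>0$ with the following property. Suppose $d\ge16$ and Assumption 1 holds with $\varepsilon\equiv\log K/\log d\le\varepsilon_0$. Then*

$$\left|\frac{\mathcal R}{\eta\,(d/2)\log d}-1\right|\le A\varepsilon .\tag{3.1}$$

*Furthermore, there is a probability measure $q$ concentrated on $\{Y\ge1-A\varepsilon\}$ such that the worst-case posterior is within $A\varepsilon$, in total variation, of the posterior under the prior $(\pi+\eta q)/(1+\eta)$.*

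The relative error vanishes whenever $K=d^{o(1)}$. To first order, a relative entropy budget $\mathcal R$ then moves the posterior mean as far as an unrestricted contamination of weight $2\mathcal R/(d\log d)$.

## 3.3 Regular models

Assumption 1 follows from conditions on the model itself. Below, $u$ can be read as the distance from the maximum likelihood estimate, in standard errors.

**Proposition 1.** *Let $D=-\log\ell$ and $C\ge1$. Suppose that:*

*(i) $D(0)=0$ and $D(u)\ge C^{-1}|u|\min\{|u|,\sqrt d\}$ on $\mathbb R^d$, and $D$ is differentiable with $|\nabla D(u)|\le C|u|$ for $|u|\le\sqrt d$;*

*(ii) the prior density satisfies $\pi(u)\le e^{Cd}\pi(0)$ everywhere and $\pi(u)\ge e^{-Cd}\pi(0)$ for $|u|\le\sqrt d$;*

*(iii) $\delta\ge1/C$, $B\ge1/C$ and $|g(0)|\le C$, and $\gamma$ is either $C$-Lipschitz or the indicator of a union of open balls of radius $1/C$.*

*Then for all large $d$, Assumption 1 holds with $K=C'\log d$. The constant $C'$ and the threshold for $d$ depend only on $C$. The error in (3.1) is therefore $O(\log\log d/\log d)$.*

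Condition (i) does not require a concave log-likelihood. It holds, however, for every convex $D$ with minimum $D(0)=0$ whose Hessian eigenvalues are bounded above and away from zero on $|u|\le\sqrt d$.

For example, consider linear regression with $T\times d$ design matrix $Z$, error density proportional to $e^{-h}$, and prior $\mathcal N(0,I)$. Suppose $h''$ and the eigenvalues of $Z'Z/T$ are bounded above and away from zero, and the maximum likelihood estimate satisfies $|\hat\theta|^2=O(d)$. Then (i) and (ii) hold with $u=\sqrt T(\theta-\hat\theta)$, even when $d$ is proportional to $T$.

## 3.4 Arbitrary models

Without a regular peak, $\Lambda$ takes the place of $\tau$. The next result needs only the assumptions of Section 2.1.

**Proposition 2.** *Along any sequence of problems, $(1-e^{-\mathcal R})/(\eta\Lambda)\to1$ if and only if*

$$\omega\equiv\delta^{-1}\,\mathbb E_p\big[\,|g|\min\{1,\Lambda|Y|\}\,\big]\to0 .$$

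The condition asks that the likelihood at a typical posterior draw be far below its peak.

# 4 Quantifying the cost in the Gaussian benchmark

## 4.1 The constant

Consider a sequence of models indexed by $T$. Let $\sigma_T\in(0,\infty)$ be the posterior standard deviation of $\gamma$, and let $z_T=(\gamma-\mathbb E_p\gamma)/\sigma_T$. Take $\delta=c\sigma_T$ with $c>0$ fixed.

**Proposition 3.** *Suppose that the posterior law of $(\ell_T,z_T)$ converges weakly to that of $(\ell_\infty,z_\infty)$, where $\ell_\infty>0$ almost surely and $\Pr(z_\infty>c)>0$. Suppose also that $\ell_Tz_T$ is bounded above, uniformly in $T$. Then*

$$\frac{1-e^{-\mathcal R_T}}{V_T}\to\max_{\lambda\ge0}\mathbb E\left[\frac{1-\exp[\lambda\ell_\infty(z_\infty-c)]}{\ell_\infty}\right]\in(0,\infty).$$

In the regular case, $(\ell_\infty,z_\infty)=(e^{-|u|^2/2},u_1)$ with $u\sim\mathcal N(0,I_d)$, and the limit is

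$$J_d(c)=\max_{\lambda\ge0}\ (2\pi)^{-d/2}\int_{\mathbb R^d}\Big(1-\exp\big[\lambda e^{-|u|^2/2}(u_1-c)\big]\Big)du .\tag{4.1}$$

Ho (2020, footnote 9) remarks that his rate extends to models satisfying the Bernstein–von Mises theorem. A Gaussian posterior limit alone is not enough. Take $\ell=\exp[-T(\theta^2-1)^2/2]$, a prior density proportional to $(1+\theta)^4e^{-\theta^2}$, and $\gamma=-\theta$. The posterior mass near $-1$ is $O(T^{-2})$, so the regular limit holds, with $V\asymp\sigma_T\asymp T^{-1/2}$. But $B\to2$, $\eta\asymp T^{-1}$ and $\pi(Y\ge1/2)\asymp T^{-5/2}$. Lemma 1 then gives $\mathcal R=O(T^{-1}\log T)=o(V)$. The boundedness condition in Proposition 3 therefore cannot be dropped.

## 4.2 Shifts of every size

For real $b$, define

$$a(b)=\frac{b+\sqrt{b^2+4}}2,\qquad \beta(b)=\max_x\,(x-b)e^{-x^2/2}=\frac{e^{-a(b)^2/2}}{a(b)} .$$

The maximum is attained at $x=a(b)$. Let

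$$\kappa(c)=\frac c{\beta(c)},\qquad \xi=\log\big(\tau\kappa(c)\big),\qquad c_0=\sqrt e\,\tau\,2^{-k-1},\qquad G_d(x)=\frac{\mathbb E\big[(x+W)_+^k\big]}{\Gamma(k+1)},$$

where $W$ is standard Gumbel, so that $\Pr(W\le w)=\exp(-e^{-w})$.

**Theorem 2.** *As $d\to\infty$, uniformly in $c>0$,*

$$J_d(c)\sim\begin{cases}2^{d/2}c^2, & c\le c_0,\\[2pt] \left(1-\dfrac{c_0}{2c}\right)G_d(\xi), & c\ge c_0.\end{cases}\tag{4.2}$$

*In particular, with $\Phi$ the standard normal distribution function:*

*(a) if $c/c_0\to\infty$ and $\sqrt d-c\to+\infty$, then $J_d(c)\sim\kappa(c)\,(d/2)\log d$;*

*(b) if $c-\sqrt d\to w\in\mathbb R$, then $J_d(c)\sim\Phi(-\sqrt2\,w)\,\kappa(c)\,(d/2)\log d$;*

*(c) if $\liminf c^2/d>1$, then $J_d(c)\sim\Gamma(1-k/\xi)\,\xi^k/\Gamma(k+1)$.*

There are thus three regimes. The quadratic approximation $2^{d/2}c^2$, which is exponential in $d$, applies only to exponentially small shifts. From there up to $\sqrt d$ standard deviations, the cost is that of adding a spike. Beyond $\sqrt d$, the cost is proportional to the volume of a ball of radius $\sqrt{2\xi}\sim c$, which can be read as the cost of emptying that ball of prior mass.

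## 4.3 Gaussian location model

Let the prior be $\mathcal N(0,\Sigma_\pi)$, and let $\overline X$ be the mean of $T$ draws from $\mathcal N(\theta,\Omega)$. Take $\gamma=\theta_1$, with posterior standard deviation $\sigma$, and $\delta=c\sigma$. Write $s=\sqrt{\Omega_{11}/T}$ and $b=(\tilde\gamma-\overline X_1)/s$. A Gaussian integral gives

$$V=(2\pi/T)^{d/2}\,|\Omega|^{1/2}\,\varphi(\overline X;\Sigma_\pi+\Omega/T),\tag{4.3}$$

where $\varphi(\cdot\,;\Sigma)$ is the $\mathcal N(0,\Sigma)$ density.

**Theorem 3.** *Fix $c>0$ and $C\ge1$. Suppose that the eigenvalues of $\Sigma_\pi$ and $\Omega$ lie in $[1/C,C]$ and that $|\overline X|^2\le Cd$.*

*(a) As $d\to\infty$, uniformly over $T\ge1$ and $|b|\le C$,*

$$\mathcal R=V\,\frac{c\,\sigma}{s\,\beta(b)}\,\frac d2\log d\left(1+O\Big(\frac{\log\log d}{\log d}\Big)\right).$$

*(b) Let $T\to\infty$, let $d=d_T$ be arbitrary, and suppose $(\mathbb E_p\theta_1-\overline X_1)/s\to0$. Then $\mathcal R/(VJ_d(c))\to1$. The centering condition holds if $d=o(T)$. It holds for any $d_T$ if $\Sigma_\pi$ and $\Omega$ are diagonal and $\overline X_1$ is bounded.*

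*(c) If in (b) also $d\to\infty$, the worst-case posterior is within $o(1)$ in total variation of a mixture of the original posterior and a spike. The spike has weight $c/a(c)$ and lies $a(c)+o(1)$ posterior standard deviations above the original mean of $\theta_1$.*

For $c=1$, the spike carries about 62 percent of the posterior and lies about 1.62 standard deviations from the mean.

With $d$, $\Sigma_\pi$ and $\Omega$ fixed and true parameter $\theta_0$, part (b) and (4.3) give

$$T^{d/2}\mathcal R_T\xrightarrow{a.s.}(2\pi)^{d/2}J_d(c)\,\pi(\theta_0)\,|\Omega|^{1/2}.$$

This is Lemma 1 of Ho (2020) with its constant identified. That lemma prints $|\Omega|^{-1/2}$. The correct power is $+1/2$, as in Ho's own rule of thumb.

## 4.4 Rule of thumb

In the large-sample Gaussian model with $d>1$, equation (4.4) of Ho (2020) reads $\mathcal R\approx1.6^d\,r\,V$, with $r\approx0.5$ for a shift of one standard deviation. Theorem 3 shows that the exact limit is $r=J_d(c)/1.6^d$. By Theorem 2, this tends to zero exponentially in $d$.

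The gap is already large at $d=36$, the size of the model of Smets and Wouters (2007). Take $c=1$, so that $\kappa(1)<5.991$, and use the notation of Appendix A.6. On the set where $1.5\le u_1\le1.75$ and $\sum_{j\ge2}u_j^2\le1/2$, we have $Y\ge3/4$. This set has $\mu$-measure

$$\frac{4^{-18.5}}{\sqrt{2\pi}\,\Gamma(18.5)}>e^{-61.6}.$$

The bound in Lemma 1 then gives $J_{36}(1)<510$, whereas $0.5\times1.6^{36}>10^7$.

Ho calibrates the rule for $d\le4$ and applies it to blocks of four parameters. It should not be extrapolated to the full parameter vector, for which $VJ_d(c)$ is the appropriate Gaussian benchmark.

# 5 Conclusion

In a large model with a regular likelihood peak and a target near it, the cheapest way to move a posterior mean is, to first order, to add a spike to the prior. The cost is the mass of the spike times $(d/2)\log d$.

Two limitations remain. The error bound in Theorem 1 decays only logarithmically, so at moderate $d$ it is better to evaluate (2.2) or (4.1) directly. Also, the transition at $\sqrt d$ standard deviations is proved only for the limiting constant $J_d(c)$, and not for general models at a finite sample size.

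# Appendix

## A Proofs

Let $\rho(x)=e^x-1-x\ge0$, so that

$$F(\lambda)=\lambda\eta-\mathbb E_\pi\rho(\lambda Y).\tag{A.1}$$

We use $\rho(x)\le x^2$ for $|x|\le1$, $\rho(x)\le|x|$ for $x\le0$, and $\rho(x)\le e^x$ for $x\ge0$. By Stirling's formula, $\log\Gamma(k+1)=\tau+O(d)$. A ball of radius $r$ in $\mathbb R^d$ therefore has log volume $d\log r-\tau+O(d)$.

### A.1 Solution

*Proof.* (Lemma 1) The variable $Y$ is integrable, $Y\le1$, and $\pi(Y\ge1/2)>0$. Hence $F$ is finite, differentiable and strictly concave, with $F(0)=0$, $F'(0)=\eta$ and $F(\lambda)\to-\infty$. Its maximizer satisfies $\mathbb E_\pi[Ye^{\lambda^*Y}]=0$. This is the second identity in (2.3), and it shows that $\pi^*\propto e^{\lambda^*Y}\pi$ reaches the target.

Any prior $\tilde\pi\ll\pi$ that reaches the target has $\mathbb E_{\tilde\pi}Y=0$, so

$$\mathrm{KL}(\tilde\pi\|\pi)=\mathrm{KL}(\tilde\pi\|\pi^*)-\log\big(1-F(\lambda^*)\big).$$

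This proves that $\pi^*$ is optimal and gives the first identity.

The function $y(e^{\lambda^*y}-1)$ is nonnegative, and it increases for $y>0$. So (2.3) gives $t(e^{\lambda^*t}-1)\pi(Y\ge t)\le\eta$ for each $t\in(0,1)$, which is $\lambda^*\le\Lambda$. Then (A.1) gives $F(\lambda^*)\le\eta\Lambda$. □

The assertions about $F$, $\lambda^*$ and $\Lambda$ hold, with the same proof, for an infinite measure under which $Y$ is integrable.

### A.2 Large models

*Proof.* (Theorem 1) All constants are absolute. Since $d\ge16$, we have $\log K\ge1$ and $\varepsilon\ge1/\log d$. By taking $\varepsilon_0$ small we may therefore assume that $d$ is large and $K\le d/2$. Note that $e^{-K}\le1/d\le\varepsilon$ and $d\log K=2\varepsilon\tau$.

By Assumption 1(c), $|\log(\eta/V)|\le K$ and $\mathbb E_\pi|Y|\le e^K\eta$. By Assumption 1(b) and the volume formula, there is a constant $A_1$ such that

$$\pi(U)\le\eta e^{-H},\qquad \pi(U')\ge\eta e^{-(1+A_1\varepsilon)\tau},\qquad\text{where } H=(1-A_1\varepsilon)\tau\ge\tau/2 .\tag{A.2}$$

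**Upper bound.** Take $t=1-1/\log d$ in (2.2) and use $\pi(Y\ge t)\ge\pi(U')$. For some constant $A_2$,

$$\lambda^*\le\Lambda\le(1+A_2\varepsilon)\tau\le d^2\le e^{2K}.\tag{A.3}$$

By Lemma 1, $1-e^{-\mathcal R}\le(1+A_2\varepsilon)\eta\tau$.

**Lower bound.** Outside $U$ we have $|HY|\le e^{-2K}$, so

$$\mathbb E_\pi[\rho(HY);U^c]\le e^{-2K}H\,\mathbb E_\pi|Y|\le e^{-K}H\eta .$$

On $U$ we have $\rho(HY)\le e^H+He^K$. By (A.2),

$$\mathbb E_\pi[\rho(HY);U]\le\eta(1+He^{K-H})\le2\eta .$$

Hence

$$1-e^{-\mathcal R}\ge F(H)\ge\eta\big[(1-e^{-K})H-2\big]=(1-O(\varepsilon))\eta\tau .$$

Next,

$$\eta\le\mathbb E_\pi|Y|\le e^{-4K}+e^K\pi(U)\le d^{-4}+\eta/2 .$$

So $1-e^{-\mathcal R}\le\eta\Lambda\le2d^{-2}$, and $\mathcal R=(1-e^{-\mathcal R})(1+O(d^{-2}))$. This proves (3.1).

**Worst-case posterior.** Let $t_1=1-(A_1+A_2+2)\varepsilon>1/2$. Set $\mathcal P=\{Y\ge t_1\}\subset U$ and $h=e^{\lambda^*Y}-1$. By (A.3), $\lambda^*t_1\le H-d\log K$. Thus $|h|\le e^HK^{-d}$ on $U\setminus\mathcal P$, and

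$$\mathbb E_\pi[|h|;U\setminus\mathcal P]\le\eta K^{-d}\le\eta e^{-2K}.$$

Outside $U$ we have $|h|\le2e^{-2K}$. Combining these with $|Y|\le e^K$, $\mathbb E_\pi|Y|\le e^K\eta$ and $\eta\le e^KV$ gives

$$\mathbb E_\pi[|Yh|;\mathcal P^c]\le3e^{-K}\eta,\qquad \mathbb E_\pi[\ell|h|;\mathcal P^c]\le3e^{-K}V.\tag{A.4}$$

The first bound, (2.3) and $t_1\le Y\le1$ on $\mathcal P$ imply that

$$\eta'\equiv\mathbb E_\pi[h;\mathcal P]=(1+O(\varepsilon))\eta .$$

Let $q=h\mathbf 1_{\mathcal P}\pi/\eta'$. Then

$$\ell e^{\lambda^*Y}\pi-\ell(\pi+\eta q)=\ell h\mathbf 1_{\mathcal P^c}\pi+(\eta'-\eta)\ell q .$$

By (A.4), the right side has total variation $O(\varepsilon)(V+\eta\,\mathbb E_q\ell)$. The last factor is the mass of $\ell(\pi+\eta q)$, so normalizing both measures proves the claim. □

### A.3 Regular models

*Proof.* (Proposition 1) Constants depend only on $C$. Let $U$ be centered at zero, and take $d$ large enough that $K\le\sqrt d$.

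**Part (a).** For both kinds of objective, $|g|\le2C(1+|u|)$. Hence $|Y|\le2C^2(1+|u|)e^{-D}$. By (i), $|Y|$ and $B$ are $O(1)$, and $\{Y\ge1/2\}$ lies in a ball of radius $O(1)$ about zero. For $|u|\ge K$ we have $D\ge K|u|/C$, so $|Y|\le e^{-4K}$ when $d$ is large.

Choose $u^*$ with $Y(u^*)\ge1-1/(2\log d)$. This point lies in an open ball of radius $1/C$ on which $Y$ is $O(1)$-Lipschitz. In the indicator case, take one of the balls forming the set, on which $g$ is constant. That ball contains a ball $U'$ of radius $1/K$ whose points are all within $2/K$ of $u^*$. For large $C'$, we get $Y\ge1-1/\log d$ on $U'$.

**Part (b).** The ball $|u|\le\sqrt d$ has log volume $O(d)$, and $D\le Cd/2$ on it. Outside it, $D\ge\sqrt d\,|u|/C$. Also,

$$\int e^{-\sqrt d\,|u|/(2C)}du=d!\,\Big(\frac{2C}{\sqrt d}\Big)^d\operatorname{vol}\{|u|\le1\}=e^{O(d)}.\tag{A.5}$$

With (ii), these facts give $|\log(V/\pi(0))|=O(d)$. Part (b) follows because $K\to\infty$.

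**Part (c).** For $|u|>d$ and $d$ large,

$$|u|\,e^{-\sqrt d|u|/(2C)}\le d\,e^{-d^{3/2}/(2C)}.$$

Together with (A.5), this gives $\mathbb E_p|u|\le d+\exp[O(d)-d^{3/2}/(2C)]\le2d$. Thus $1/C\le\delta\le\mathbb E_p|g|=O(d)$ and $1/C\le B=O(1)$. Part (c) follows for $C'\ge2$. □

### A.4 Arbitrary models

*Proof.* (Proposition 2) Note that $\eta\omega=\mathbb E_\pi[|Y|\min\{1,\Lambda|Y|\}]$.

Suppose the ratio tends to one. By (A.1) and $\lambda^*\le\Lambda$, we have $\lambda^*/\Lambda\to1$ and $\mathbb E_\pi\rho(\lambda^*Y)=o(\eta\Lambda)$. Since $\rho(x)\ge|x|\min\{1,|x|\}/3$ for all real $x$,

$$\mathbb E_\pi\rho(\lambda^*Y)\ge(\lambda^*/\Lambda)^2\,\eta\Lambda\omega/3 .$$

Hence $\omega\to0$.

Conversely, fix $\zeta\in(0,1)$ and $M\ge1$. Put $\lambda=(1-\zeta)\Lambda$ and $t_0=M/\Lambda$. On $\{Y\le t_0\}$,

$$\rho(\lambda Y)\le e^M\Lambda|Y|\min\{1,\Lambda|Y|\}.$$

For $t\ge t_0$, the definition of $\Lambda$ gives

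$$\pi(Y>t)\le\frac{\eta}{t(e^{\Lambda t}-1)}\le\frac{2\eta\Lambda}{M}e^{-\Lambda t}.$$

Therefore

$$\mathbb E_\pi[e^{\lambda Y};Y>t_0]=e^{\lambda t_0}\pi(Y>t_0)+\int_{t_0}^\infty\lambda e^{\lambda t}\pi(Y>t)\,dt\le\frac{2\eta\Lambda}{M\zeta}.$$

By (A.1) and Lemma 1,

$$1\ge\frac{1-e^{-\mathcal R}}{\eta\Lambda}\ge1-\zeta-e^M\omega-\frac2{M\zeta}.$$

Let $\omega\to0$, then $M\to\infty$, then $\zeta\to0$. □

### A.5 The constant

*Proof.* (Proposition 3) Let $\ell_Tz_T\le C$ with $C>0$, and put $\phi_\lambda(l,z)=(1-e^{\lambda l(z-c)})/l$. For large $T$ the event $z_T>c$ has positive posterior probability, so Lemma 1 applies. Rescaling $\lambda$ gives

$$\frac{1-e^{-\mathcal R_T}}{V_T}=\max_{\lambda\ge0}\mathbb E_p\phi_\lambda(\ell_T,z_T).$$

On $\{lz\le C\}$ we have $|\phi_\lambda|\le\lambda e^{\lambda C}|z-c|$. Since $\mathbb E_pz_T^2=1$, uniform integrability gives $\mathbb Ez_\infty=0$, and

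$$\mathbb E_p\phi_\lambda(\ell_T,z_T)\to\mathbb E\phi_\lambda(\ell_\infty,z_\infty)\quad\text{for each }\lambda .$$

The limit is concave, vanishes at zero, and has slope $c$ there. It is negative at some $\lambda_1$, because $\phi_\lambda\le\lambda|z-c|$ always and $\phi_\lambda\le-\lambda^2l(z-c)^2/2$ when $z>c$.

By concavity, the maximizers eventually lie in $[0,\lambda_1]$. There the functions have the common Lipschitz constant $e^{\lambda_1C}(1+c)$. They therefore converge uniformly, and so do their maxima. □

### A.6 Shifts of every size

Write $a,\beta,\kappa$ for their values at $c$. Let

$$\mu=(2\pi)^{-d/2}du,\qquad Y=e^{-|u|^2/2}(u_1-c)/\beta,\qquad F(\lambda)=\int(1-e^{\lambda Y})\,d\mu .$$

Then $J_d(c)=\max F$ and $\int Yd\mu=-\kappa$. The bounds of Lemma 1 apply with $(\mu,\kappa)$ in place of $(\pi,\eta)$. Note that $a-c=1/a$, that $c^2+1<a^2<c^2+2$, and that $\mu(|u|^2/2\le y)=y^k/\Gamma(k+1)$. Write $Y^+$ and $Y^-$ for the positive and negative parts of $Y$.

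**Lemma 2.** *For $d\ge2$ and $t,\zeta\in(0,1)$,*

$$\int Y^+d\mu\le1,\qquad \mu(Y>t)\le\frac{(\log(1/t))^k}{\Gamma(k+1)},\qquad \mu(Y\ge1-\zeta)\ge\frac{(\zeta/2)^k}{3a\,\Gamma(k+1)}.$$

*Proof.* On $\{u_1>c\}$, the Hessian of $\log Y$ is at most $-I$, and $\log Y$ attains its maximum of zero at $ae_1$. Hence

$$Y\le e^{-|u-ae_1|^2/2},\tag{A.6}$$

which gives the first two bounds.

For $u_1\ge a$, the second derivative of $\log Y$ in $u_1$ is at least $-1-a^2\ge-2a^2$. Thus $Y\ge e^{-\zeta}\ge1-\zeta$ whenever $0\le u_1-a\le\sqrt{\zeta/2}/a$ and $\sum_{j\ge2}u_j^2\le\zeta$. This set has measure $(\zeta/2)^k/[\sqrt{2\pi}\,a\,\Gamma(k+1/2)]$, which gives the third bound. □

Let $f(t)=1-e^{-t}$. Since $\Pr(x+W>y)=f(e^{x-y})$,

$$G_d(x)=\int_0^\infty f(e^{x-y})\frac{y^{k-1}}{\Gamma(k)}\,dy=\int f\big(e^{x-|u|^2/2}\big)\,d\mu .\tag{A.7}$$

**Lemma 3.** *As $d\to\infty$,*

$$\sup_x\left|e^{-x}G_d(x)-\Phi\Big(\frac{k-x}{\sqrt k}\Big)\right|\to0 .\tag{A.8}$$

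*For fixed $\nu<1$, uniformly over $x\ge k/\nu>0$,*

$$G_d(x)\sim\Gamma(1-k/x)\,\frac{x^k}{\Gamma(k+1)} .\tag{A.9}$$

*Proof.* Let $S$ have the gamma distribution with shape $k$ and scale one. By (A.7), $e^{-x}G_d(x)$ is the expectation of $f(t)/t$ at $t=e^{x-S}$. The ratio $f(t)/t$ lies in $(0,1)$, tends to one as $t\to0$, and tends to zero as $t\to\infty$. The central limit theorem for $S$ holds uniformly, and it gives $\sup_x\Pr(|S-x|\le M)\to0$ for each fixed $M$. This proves (A.8).

For (A.9), note that $(1+W/x)_+^k\le e^{kW/x}\le1+e^{\nu W}$. The difference between the first two expressions tends to zero pointwise, because $k/x^2\to0$. Apply dominated convergence and $\mathbb Ee^{tW}=\Gamma(1-t)\ge1$ for $0\le t<1$. □

*Proof.* (Theorem 2) It suffices to consider sequences $c=c_d$ that stay in one of the two ranges below. Fix $\zeta\in(0,1/4)$.

**Step 1: $c\le\log d$.** Here $1\le1/\beta\le e^{O(\log^2d)}$. Gaussian integration gives

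$$m\equiv\int Y^2d\mu=\frac{2^{-k}(c^2+1/2)}{\beta^2}\ge2^{-k-1},\qquad \int|Y|^3d\mu\le3^{-k}e^{O(\log^2d)} .$$

Let $0\le\lambda\le(1-\zeta)\tau$. Where $\lambda Y\le1$, we use $|\rho(x)-x^2/2|\le|x|^3$. Where $\lambda Y>1$, we have $\lambda>1$ and $Y>1/\tau$, and

$$|\rho(\lambda Y)-\lambda^2Y^2/2|\le\lambda^2e^{(1-\zeta)\tau}.$$

By Lemma 2, uniformly in these $\lambda$,

$$\left|F(\lambda)-\lambda\kappa+\frac{\lambda^2m}2\right|\le\lambda^2\left[\tau\int|Y|^3d\mu+e^{(1-\zeta)\tau}\frac{(\log\tau)^k}{\Gamma(k+1)}\right]=o(\lambda^2m).\tag{A.10}$$

Lemma 1 with $t=1-\zeta$, together with Lemma 2, gives $\lambda^*\le(1+2\zeta)\tau$ for large $d$. Since $F$ is concave and $F(0)=0$,

$$\frac{1-\zeta}{1+2\zeta}J_d(c)\le\max_{0\le\lambda\le(1-\zeta)\tau}F(\lambda)\le J_d(c).\tag{A.11}$$

The maximum of $\lambda\kappa-\lambda^2m/2$ over $[0,\tau]$ is

$$Q=\begin{cases}\kappa^2/(2m), & \kappa\le\tau m,\\ \tau\kappa\big(1-\tau m/(2\kappa)\big), & \kappa\ge\tau m.\end{cases}$$

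Multiplying $\tau$ or $m$ by $1+O(\zeta)$ multiplies $Q$ by $1+O(\zeta)$. As $\zeta$ is arbitrary, (A.10) and (A.11) give $J_d(c)\sim Q$.

If $c\le1/d$, then $\beta\to e^{-1/2}$, so $\kappa^2/(2m)\sim2^kc^2$ and $\tau m/\kappa\sim c_0/c$. If $1/d\le c\le\log d$, both $\tau m/\kappa$ and $c_0/c$ tend to zero. Finally, $\xi\le O(\log^2d)$, so $G_d(\xi)\sim e^\xi=\tau\kappa$ by (A.8). This proves (4.2) in the first range.

**Step 2: $c\ge\log d$, the negative part.** Write $F=F_--F_+$, where

$$F_-(\lambda)=\int f(\lambda Y^-)\,d\mu,\qquad F_+(\lambda)=\int(e^{\lambda Y^+}-1)\,d\mu .$$

Let $\tau'=k\log(d+c^2)$ and $n(\lambda)=G_d(\log(\lambda\kappa))$. By (A.7), $n$ is increasing and concave with $n(0)=0$. We claim that, uniformly for $\lambda\in[\tau'/2,2\tau']$,

$$F_-(\lambda)\sim n(\lambda),\qquad \log n(\lambda)=\tau'-\tau+O(d),\qquad n(\lambda)/\tau'\to\infty .\tag{A.12}$$

Put $x=\log(\lambda\kappa)$. Then $c^2/2\le x\le c^2/2+O(\log(cd))$, so $y_1\equiv\max\{x,d\}=O(d+c^2)$. The function

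$$v(y)=\min\{1,e^{x-y}\}\,y^{k-1}$$

has logarithmic derivative at most $-1/2$ for $y>y_1$. It follows that $\int_0^\infty v\le2y_1^k/k$, and that the density proportional to $v$ has mean at most $y_1+2$. We will also use $\frac12\min\{1,t\}\le f(t)\le\min\{1,t\}$.

For the first claim, observe that $\lambda Y^-=e^{x-|u|^2/2}(1-u_1/c)_+$. Concavity of $f$ gives $|f(rt)-f(t)|\le|r-1|f(t)$ for $r,t\ge0$. Therefore

$$\left|\frac{F_-(\lambda)}{n(\lambda)}-1\right|\le\frac{\mathbb E|u_1|}{c},$$

where the expectation is under the spherically symmetric probability measure proportional to $f(e^{x-|u|^2/2})\mu$. Under that measure, $\mathbb E[|u|^2/2]\le2(y_1+2)$, so $\mathbb Eu_1^2\le2(y_1+2)/k$. The relative error is thus $O(1/c+1/\sqrt d)$, which tends to zero.

For the other two claims, (A.7) and $\Gamma(k+1)\le k^k$ give

$$\frac12\Big(\frac{c^2}{d}\Big)^k\le\frac{x^k}{2\Gamma(k+1)}\le n(\lambda)\le\frac{2y_1^k}{\Gamma(k+1)} .$$

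By (A.8), we also have $n(\lambda)\ge G_d(\tfrac12\log^2d)\sim e^{(\log^2d)/2}$.

The upper bound yields $\log n\le\tau'-\tau+O(d)$. The reverse inequality follows from the first lower bound when $c^2\ge d$, and from the second when $c^2\le d$. Likewise, $n/\tau'\to\infty$ follows from the first when $c\ge d$, and from the second when $c\le d$. This proves (A.12).

**Step 3: $c\ge\log d$, the positive part.** Let $\lambda_-=(1-\zeta)\tau'$ and $\lambda_+=(1+2\zeta)\tau'$. Note that $d$, $\log a$ and $k\log\log\tau'$ are all $o(\tau')$. Splitting at $\lambda_-Y=1$ and using Lemma 2 and (A.12),

$$F_+(\lambda_-)\le2\lambda_-+e^{\lambda_-}\frac{(\log\lambda_-)^k}{\Gamma(k+1)}=o\big(n(\lambda_-)\big).$$

Hence

$$J_d(c)\ge F(\lambda_-)\ge(1-\zeta-o(1))\,n(\tau').$$

In the other direction, Lemma 2 gives

$$F_+(\lambda_+)\ge\big(e^{(1-\zeta)\lambda_+}-1\big)\mu(Y\ge1-\zeta)\ge\exp\big[(1+\zeta-2\zeta^2)\tau'-\tau-o(\tau')\big].$$

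By (A.12), this exceeds $F_-(\lambda_+)$ for large $d$. So $F(\lambda_+)<0$, and $\lambda^*<\lambda_+$ by concavity. Thus

$$J_d(c)\le F_-(\lambda_+)\le(1+2\zeta+o(1))\,n(\tau').$$

As $\zeta$ is arbitrary, $J_d(c)\sim n(\tau')$.

It remains to show that $n(\tau')\sim n(\tau)=G_d(\xi)$. If $c^2\le2d$, then $\tau'/\tau\to1$ and concavity suffices. If $c^2\ge2d$, then $\xi\ge c^2/2\ge2k$, and $\xi'=\log(\tau'\kappa)$ satisfies

$$0\le\xi'-\xi\le\frac{c^2}{d\log d}.$$

Thus $k(\xi'-\xi)/\xi\le1/\log d$, and (A.9) gives $G_d(\xi')\sim G_d(\xi)$. Since $c_0/c\to0$, this completes the proof of (4.2).

**Step 4: the special cases.** We have $\xi=c^2/2+O(\log(cd))$ for $c\ge1$, and $\xi\le O(\log d)$ for $c\le1$. So $(k-\xi)/\sqrt k$ tends to $+\infty$ in case (a) and to $-\sqrt2\,w$ in case (b). Both follow from (A.8). Case (c) follows from (A.9). □

### A.7 Gaussian location model

*Proof.* (Theorem 3) Let $u=\sqrt T\,\Omega^{-1/2}(\theta-\overline X)$, rotated so that $u_1=(\theta_1-\overline X_1)/s$. Measure $\gamma$ in units of $s$. Then

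$$D=|u|^2/2,\qquad g=u_1-b,\qquad B=\beta(b),\qquad \delta=c\sigma/s .$$

The posterior variance is $\Sigma_p=(\Sigma_\pi^{-1}+T\Omega^{-1})^{-1}$, and $\Sigma_\pi^{-1}\preceq C^2\Omega^{-1}$. The posterior variance of $u$ therefore lies between $\frac{T}{T+C^2}I$ and $I$. In particular, $T/(T+C^2)\le\sigma^2/s^2\le1$.

**Part (a).** We have $\pi(u)/\pi(0)\le e^{C^2d/2}$ everywhere. For $|u|\le\sqrt d$ we have $|\theta|\le2\sqrt{Cd}$, so $\pi(u)/\pi(0)\ge e^{-2C^2d}$. The conditions of Proposition 1 thus hold with a constant that depends only on $C$ and $c$. Theorem 1 and (2.1) give the formula.

**Part (b).** Since $\mathbb E_p\theta-\overline X=-\Sigma_p\Sigma_\pi^{-1}\overline X$, we have $|\mathbb E_pu|=O(\sqrt{d/T})$. In the diagonal case, $\mathbb E_pu_1=O(|\overline X_1|/\sqrt T)$. This proves the assertions about the centering condition. Under that condition, $b\to c$ and $\sigma/s\to1$.

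Every subsequence has a further subsequence along which $d$ is constant or tends to infinity.

If $d$ is constant, the posterior of $u$ converges to $\mathcal N(0,I_d)$, the product $\ell_Tz_T$ is uniformly bounded, and $V\to0$. Proposition 3 gives $\mathcal R\sim VJ_d(c)$.

If $d\to\infty$, part (a) gives $\mathcal R\sim V\kappa(c)\tau$, and Theorem 2(a) gives $\kappa(c)\tau\sim J_d(c)$.

**Part (c).** Inequality (A.6) holds with $b$ in place of $c$. So the measure $q$ of Theorem 1 is concentrated within $o(1)$ of $ae_1$, where $a=a(c)$. Its weight in the posterior is

$$\frac{\eta\,\mathbb E_q\ell}{V+\eta\,\mathbb E_q\ell}\to\frac{\kappa(c)e^{-a^2/2}}{1+\kappa(c)e^{-a^2/2}}=\frac{ca}{1+ca}=\frac ca,$$

where the last equality uses $1+ca=a^2$. □
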